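# Private Worst-Group Federated Learning Without a Trusted Server: Optimal Sample Complexity for Arbitrary Privacy Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained jointly by several institutions should be accurate for every population they serve, even when the institutions trust neither the coordinating server nor one another. We determine, up to logarithmic factors, how many records this requires. There are $p$ groups, held by $G$ clients and sampled on demand. Everything that client $g$ sends must be $(\epsilon_g,\delta)$-differentially private, with $\epsilon_g\le1$. For convex Lipschitz losses in dimension $d$ and polynomially small $\delta$, the sample complexity of reaching excess worst-group risk $\alpha$ is

$$
\widetilde\Theta\Big(\frac{p}{\alpha^2}+\frac1\alpha\sum_{i=1}^p\frac1{\epsilon_{g(i)}}+\frac{\sqrt d}{\alpha}\,\Psi\Big).
$$

Here $g(i)$ is the client holding group $i$, and $\Psi$ is the Euclidean norm of the $\lceil\alpha^{-2}\rceil$ largest entries of $(1/\epsilon_g)_g$. With equal budgets, removing the trusted server multiplies the dimension term by $\min\{\sqrt G,1/\alpha\}$. The upper bound holds for every convex set of mixture weights, and it improves on published bounds that assume a trusted curator. The lower bound holds for arbitrary interactive protocols.

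## 1 Introduction

Hospitals, banks and equipment operators often want to train one predictive model together, because none of them observes enough cases alone. Each member of such a consortium cares about the populations that it serves. Good average accuracy is of little use to a hospital whose own patients are diagnosed poorly. Labeled records are also expensive, so the consortium must decide how many to collect and where.

Three difficulties complicate this decision. First, the populations that will limit the model's performance are unknown until training is under way. Second, a member may have to protect its records from the coordinator, in which case it must randomize its own messages. Third, members operate under different rules and tolerate different amounts of disclosure.

Federated learning (McMahan et al., 2017) keeps records with their owners, and differential privacy (DP) (Dwork et al., 2006) limits what the messages reveal. Requiring each client's entire communication to be private gives the inter-silo record-level model. Optimal rates in this model were found by Lowy and Razaviyayn (2023) for identical clients and by Gao et al. (2024) for heterogeneous clients. Both works concern the average risk with fixed local sample sizes. Cai et al. (2024) treat unequal budgets in nonparametric regression, also with fixed sample sizes.

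Distributionally robust optimization (DRO) over groups replaces the average risk by the risk of the least favorable mixture (Mohri et al., 2019; Sagawa et al., 2020). Without privacy, $\widetilde\Theta(p/\alpha^2)$ records drawn on demand are necessary and sufficient for excess worst-group risk $\alpha$ (Haghtalab et al., 2022; Soma et al., 2022). Under privacy, Cairney-Leeming et al. (2026) study adaptive sampling and clipping for worst-group training.

The closest work is that of Zhou and Bassily (2024). They assume a trusted curator with a single budget $\epsilon$, and give two algorithms whose sample complexities are

$$
\widetilde O\Big(\frac p{\alpha^2}+\frac{p\sqrt d}{\alpha\epsilon}\Big)
\qquad\text{and}\qquad
\widetilde O\Big(\frac p{\alpha^2\epsilon^2}+\frac{\sqrt d}{\alpha^2\epsilon}\Big).
\tag{1}
$$

The first is nearly optimal when all groups contribute datasets of the same fixed size. These results leave open the optimal cost under on-demand sampling, and how that cost changes without a trusted curator or with unequal budgets.

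**Contributions.** We answer these questions together, up to logarithmic factors.

1. We give a protocol that attains the rate in the abstract in $\widetilde O(\alpha^{-2})$ rounds. It needs no trusted server, smoothness or strong convexity, and it handles any convex set of mixture weights.
2. We prove a matching lower bound for the worst-group risk, for every assignment of groups to clients and every vector of budgets in $(0,1]$. Clients may interact arbitrarily, keep hidden state, and decide privately how much data to read.
3. For equal budgets, the rate is $p/\alpha^2+\big(p+\sqrt{d\min\{G,\alpha^{-2}\}}\big)/(\alpha\epsilon)$. This is at most the order of either bound in (1), although our privacy requirement is stronger. For $p=G=1/\alpha$, $d=\alpha^{-4}$ and $\epsilon=1$, both bounds in (1) are $\alpha^{-4}$ and ours is $\alpha^{-7/2}$.
4. We show that fixed quotas per group force the larger norm $\sum_i1/\epsilon_{g(i)}$ in place of $\Psi$. We also show that in high dimension, with equal budgets and one group per client, the worst-group risk is no harder than the average risk.

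Section 2 defines the model, and Section 3 reduces the problem to a short sequence of regularized ones. Section 4 gives the protocol, whose privacy and accuracy are established in Sections 5 and 6. Section 7 contains the lower bounds, and Section 8 lists what remains open. Longer proofs are in the appendix.

## 2 Problem Setup and Preliminaries

### 2.1 Problem Setup

Let $\mathcal W\subset\mathbb R^d$ be compact and convex, with Euclidean diameter at most $1$. For every record $z$, the loss $\ell(\cdot,z)$ is convex and $1$-Lipschitz on $\mathbb R^d$, and takes values in $[0,1]$ on $\mathcal W$. All spaces are standard Borel, $\ell$ is measurable, and $\nabla\ell$ denotes a measurable choice of subgradient.

Group $i\in[p]$ has an unknown distribution $P_i$ and risk $F_i(w)=\mathbb E_{z\sim P_i}\ell(w,z)$. It is held by client $g(i)\in[G]$, and every client holds at least one group. The records of the groups form independent i.i.d. streams $z_{i,1},z_{i,2},\dots$. A client reads each of its streams in order, and only as far as it chooses.

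A *protocol* is a finite exchange of messages between a server and the clients. The parties have independent coins and may keep state. The *transcript* $\Pi$ consists of all messages and the server's coins, and the output $\widehat w\in\mathcal W$ is a function of $\Pi$. A protocol *uses $N$ records* if it never reads more than $N$ records in total.

### 2.2 Distributionally Robust Learning

Let $\mathcal A$ be a nonempty closed convex subset of the probability simplex $\Delta_p$. Define

$$
\varphi(y)=\max_{\pi\in\mathcal A}\langle\pi,y\rangle,
\qquad
F(w)=\varphi\big(F_1(w),\dots,F_p(w)\big).
$$

The function $F$ is convex and $1$-Lipschitz. The choice $\mathcal A=\Delta_p$ gives the worst-group risk, and a singleton gives a weighted average. We fix $\alpha\in(0,1/100]$ and call a protocol *accurate* if, for all $P_1,\dots,P_p$,

$$
\Pr\big[F(\widehat w)\le\min\nolimits_{\mathcal W}F+\alpha\big]\ge 9/10 .
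$$

### 2.3 Differential Privacy

The adversary of a client is the coalition of all other parties. We fix $\delta\in(0,1/e]$ and number the clients so that $0<\epsilon_1\le\dots\le\epsilon_G\le1$.

**Definition 1 (Privacy without a trusted server; cf. Lowy and Razaviyayn, 2023).** A protocol is *private* if the following holds for each client $g$ and each strategy of the other parties. Whenever two collections $Z,Z'$ of streams for client $g$ differ in one record, the joint view of the other parties satisfies

$$
\Pr[\mathrm{view}(Z)\in E]\le e^{\epsilon_g}\Pr[\mathrm{view}(Z')\in E]+\delta
\qquad\text{for every event }E .
$$

The case $G=1$ is a trusted curator, and $G=p$ gives each group its own client. Let $N^*(\mathcal A)$ be the least $N$ such that every pair $(\mathcal W,\ell)$ admits a private and accurate protocol using $N$ records. Our bounds are stated in terms of

$$
k=\min\{G,\lceil\alpha^{-2}\rceil\},\qquad
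\Psi=\Big(\sum_{g\le k}\epsilon_g^{-2}\Big)^{1/2},\qquad
\Gamma=\frac p{\alpha^2}+\frac1\alpha\sum_{i=1}^p\frac1{\epsilon_{g(i)}}+\frac{\sqrt d}\alpha\Psi .
\tag{2}
$$

We call clients $1,\dots,k$ and their groups *strict*, and the others *lenient*. A lenient client $g$ satisfies

$$
1/\epsilon_g\le\Psi/\sqrt k\le\alpha\Psi .
\tag{3}
$$

## 3 Localized Distributionally Robust Formulation

Our protocol reuses records and chooses sample sizes adaptively, so its iterates may overfit. We therefore aim, in each of a few stages, only to approach the minimizer of a regularized population objective. This is the localization technique of Feldman et al. (2020), which Zhou and Bassily (2024) also use.

Let $J=\lceil\log_2(2/\alpha)\rceil$, $\beta=\alpha/(2J)$ and $R_j=2^{-j}$. Stage $j\in\{0,\dots,J-1\}$ starts from a center $x_j\in\mathcal W$ and is defined by

$$
\mathcal W_j=\{w\in\mathcal W:\|w-x_j\|\le R_j\},\qquad
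q_j(w)=\frac{\beta}{R_j^2}\|w-x_j\|^2,\qquad
w_j^\circ=\arg\min_{\mathcal W_j}\,(F+q_j).
$$

Write $V_j=F(w_j^\circ)+q_j(w_j^\circ)$. Since $R_j>\alpha/2$, we have $0\le q_j\le\beta$ and $\|\nabla q_j\|\le2/J\le1$ on $\mathcal W_j$.

**Proposition 1 (Localization).** If $x_0,\dots,x_J\in\mathcal W$ satisfy $\|x_{j+1}-w_j^\circ\|\le R_j/2$ for all $j<J$, then $F(x_J)\le\min_{\mathcal W}F+\alpha$.

*Proof.* As $\mathcal W_0=\mathcal W$, we have $F(w_0^\circ)\le\min F+\beta$. For $j<J-1$, the hypothesis gives $w_j^\circ\in\mathcal W_{j+1}$, so $F(w_{j+1}^\circ)\le F(w_j^\circ)+\beta$. Hence $F(x_J)\le F(w^\circ_{J-1})+R_J\le\min F+J\beta+\alpha/2$. ∎

The distance to $w_j^\circ$ can be controlled by empirical losses, provided that the samples are representative at that single point. Concentration of subgradients at a population minimizer is also used by Carmon et al. (2024). For a sample $S_i$, let $\widehat F_i$ and $\nabla\widehat F_i$ be the averages of $\ell$ and $\nabla\ell$ over $S_i$.

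**Proposition 2 (Empirical certificate).** Fix a stage and its center. There are $\pi\in\mathcal A$ and measurable maps $\chi_i(z)\in\partial\ell(w_j^\circ,z)$ with the following property. If samples $S_1,\dots,S_p$ satisfy

$$
|\widehat F_i(w_j^\circ)-F_i(w_j^\circ)|\le\omega,\qquad
\Big\|\frac1{|S_i|}\sum_{z\in S_i}\chi_i(z)-\mathbb E_{P_i}\chi_i\Big\|\le\omega
\qquad(i\in[p]),
\tag{4}
$$

then, for every $w\in\mathcal W_j$,

$$
\sum_i\pi_i\widehat F_i(w)+q_j(w)\ge V_j+\frac\beta{R_j^2}\|w-w_j^\circ\|^2-2\omega .
$$

*Proof.* See Appendix A.1. ∎

## 4 Private Federated DRO Algorithm

A stage minimizes $\varphi(y)$ subject to $F_i(w)+q_j(w)\le y_i$ for all $i$. We write the multiplier of the $i$th constraint as $\lambda_i=c_iu_i$. The *capacity* $c_i$ can only increase during a stage, and $u_i\in[0,1]$ is the fraction of it in use.

Fix a failure probability $\gamma\in(0,1/10]$. Let $L$ be the least integer $L\ge16$ such that

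$$
2^L\ge20pJT/\gamma,\qquad\text{where }T=\lceil10^6L^3/\beta^2\rceil .
$$

Then $L=O(\log(p/(\alpha\gamma)))$. The remaining parameters are

$$
B=10L,\qquad H=\sqrt{LT},\qquad \kappa=\frac1{50H},\qquad \eta=\frac1{5BH},\qquad D=3\sqrt{\ln(1/\delta)},
$$

$$
n_i=T+\Big\lceil\frac{D\sqrt T}{\epsilon_{g(i)}}\Big\rceil,\qquad
N_0=2D\Psi\sqrt{Td},\qquad
b_i=\Big\lceil\frac{2D\sqrt d}{\epsilon_{g(i)}}\Big\rceil .
$$

**Algorithm 1 (Capacity doubling).** Choose any $x_0\in\mathcal W$. Run the following stage for $j=0,\dots,J-1$, and output $x_J$. All noise variables are independent.

*Initialization.* Set $w^1=x_j$. For each group $i$, set $c_i^1=1/p$ and $u_i^1=0$, and start an empty pool $S_i$.

*For $t=1,\dots,T$:*

1. **Server broadcast.** Put $\lambda_i^t=c_i^tu_i^t$ and choose
$$y^t\in\arg\min_{y\in[0,2]^p}\big\{\varphi(y)-\langle\lambda^t,y\rangle\big\}.$$
Poll at most one lenient group, choosing group $i$ with probability $\lambda_i^t/B$. Announce $w^t$, $y^t$ and the polled group.

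2. **Client values.** For each group $i$, its client adds unread records to $S_i$ until $|S_i|=n_i$ if $i$ is lenient, or $|S_i|=n_i+\lceil c_i^tN_0\rceil$ if $i$ is strict. With $\widehat F_i^t$ the average loss over this pool, it sends
$$\widetilde v_i^t=v_i^t+\zeta_i^t,\qquad v_i^t=\widehat F_i^t(w^t)+q_j(w^t)-y_i^t,\qquad \zeta_i^t\sim\mathcal N(0,1).$$

3. **Client subgradients.** Each strict client $g$ sends
$$\widetilde M_g^t=\sum_{i:\,g(i)=g}\lambda_i^t\nabla\widehat F_i^t(w^t)+\xi_g^t,\qquad \xi_g^t\sim\mathcal N\Big(0,\frac{I}{d\,\epsilon_g^2\Psi^2}\Big).$$
If group $i$ is polled, its client reads $b_i$ new records, which are used only in this step. It sends $\widetilde M_0^t$, their average subgradient at $w^t$ plus $\xi_0^t\sim\mathcal N(0,I/d)$. If no group is polled, $\widetilde M_0^t=0$.

4. **Server update.** Set
$$M^t=\sum_{g=1}^k\widetilde M_g^t+B\widetilde M_0^t+\|\lambda^t\|_1\nabla q_j(w^t),\qquad w^{t+1}=\mathrm{Proj}_{\mathcal W_j}(w^t-\eta M^t).$$

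5. **Multiplier update.** The server and client $g(i)$ both compute $u_i^+=\max\{0,u_i^t+\kappa\widetilde v_i^t\}$ and set
$$(c_i^{t+1},u_i^{t+1})=\begin{cases}(c_i^t,\;u_i^+)&\text{if }u_i^+\le1,\\ (2c_i^t,\;0)&\text{if }u_i^+>1.\end{cases}$$
If $C^{t+1}:=\sum_ic_i^{t+1}>B$, the protocol aborts and outputs $x_j$.

*End of stage.* Set $x_{j+1}=\frac1T\sum_{t=1}^Tw^t$ and discard all pools.

In every executed round, $\|\lambda^t\|_1\le C^t\le B$, so the polling probabilities are valid. For the worst-group risk, step 1 sets all $y_i^t$ to $2$ if $\|\lambda^t\|_1>1$, and to $0$ otherwise.

Three features account for the sample complexity. First, the pool of a strict group grows with its capacity, so no record has weight above $1/N_0$ in a strict client's subgradient. Sizing a reused sample by the largest weight assigned to it is an idea of Zhang et al. (2024) from non-private multi-distribution learning.

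Second, a capacity doubles only after a sustained violation of its constraint. Doubling the weight of a poorly served distribution goes back to Blum et al. (2017). Our rule charges each doubling to the regret of the server, which keeps the total capacity logarithmic.

Third, the two kinds of clients are treated differently. Strict clients reuse their records and add noise in every round, with variances that sum to $1/d$ per coordinate. Lenient clients add vector noise only when polled. At most $T$ polls occur in a stage, however many clients there are, and this is why the sum defining $\Psi$ stops at $k$.

## 5 Differential Privacy Guarantees

The multipliers are computed only from quantities that have already been perturbed. They are therefore constants in the sensitivity analysis of a linearized step. Huang et al. (2020) use this device for consensus multipliers, and Hernandez et al. (2026) use it for the multiplier of a robustness constraint. Here it also covers the sample sizes.

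**Lemma 1 (Sensitivity of the client messages).** Fix all earlier messages and replace one record of group $i$.

- If the record is in the current pool, the mean of $\widetilde v_i^t$ moves by at most $1/n_i$. If $i$ is also strict, the mean of $\widetilde M_{g(i)}^t$ moves by at most $2/N_0$.
- If the record is in the polled batch, the mean of $\widetilde M_0^t$ moves by at most $2/b_i$.

No other mean changes.

*Proof.* The earlier messages determine $c_i^t$, $u_i^t$ and the stream positions in use. Losses lie in $[0,1]$, subgradients have norm at most $1$, and a strict group has $\lambda_i^t/|S_i|\le1/N_0$. Against a dishonest server, the client first projects the announced model onto $\mathcal W$. ∎

**Theorem 1 (Privacy).** Algorithm 1 is private in the sense of Definition 1.

*Proof.* See Appendix A.2. ∎

## 6 Convergence Analysis

We first record two deterministic properties of the multiplier update. One bounds the total capacity by the weighted constraint violation. The other bounds the cumulative violation of each constraint.

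**Lemma 2 (Multiplier bounds).** Suppose that rounds $1,\dots,t$ of a stage are executed, and that $|\widetilde v_i^s|\le2\sqrt L$ for all $i$ and $s\le t$. Then

$$
C^{t+1}\le1+2\kappa\sum_{s\le t}\langle\lambda^s,\widetilde v^s\rangle+\frac B{625},
\tag{5}
$$

$$
\kappa\sum_{s\le t}\widetilde v_i^s\le2L\qquad(i\in[p]).
\tag{6}
$$

*Proof.* See Appendix A.3. ∎

Combining these bounds with Proposition 2 and the regret of the server gives one inequality that controls both the total capacity and the distance to $w_j^\circ$.

**Lemma 3 (Single-stage bound).** Condition on everything that precedes stage $j$. With probability at least $1-\gamma/J$, the stage does not abort and $\|x_{j+1}-w_j^\circ\|\le R_j/2$.

*Proof.* See Appendix A.5. ∎

**Theorem 2 (Upper bound).** For every $\mathcal A$, Algorithm 1 returns $\widehat w$ with $F(\widehat w)\le\min_{\mathcal W}F+\alpha$ with probability at least $1-\gamma$. It runs for at most $JT$ rounds and uses

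$$
O\Big(\Gamma\,\log^6\!\frac p{\alpha\gamma}\,\sqrt{\log\frac1\delta}\Big)
$$

records.

*Proof.* Accuracy follows from Lemma 3, a union bound over the stages, and Proposition 1.

In each stage the pools hold at most $\sum_in_i+BN_0+p$ records. By (3), the polls read at most $T(2D\sqrt d\,\alpha\Psi+1)$ more. The total is therefore at most

$$
J\Big[p(T+2)+T+D\sqrt T\sum_i\frac1{\epsilon_{g(i)}}+2D\sqrt d\,\Psi\big(B\sqrt T+\alpha T\big)\Big].
$$

Since $T=O(L^3J^2/\alpha^2)$, this is $O(DL^3J^3\Gamma)$. ∎

The first two terms of $\Gamma$ pay for privately monitoring one number per group, and they do not involve $d$. The third term pays for the subgradients. It depends on the clients' budgets but not on how many groups each client holds.

## 7 Lower Bounds

We begin with the monitoring terms. They are needed because any single group might be the worst one.

**Lemma 4 (Cost of monitoring).** Let $\mathcal A=\Delta_p$ and $\delta\le\epsilon_1$. Then

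$$
N^*(\Delta_p)=\Omega\Big(\frac p{\alpha^2}+\frac1\alpha\sum_i\frac1{\epsilon_{g(i)}}\Big).
$$

*Proof.* See Appendix A.6. ∎

For the dimension term, we hide independent random directions at different clients. An accurate model must be correlated with a weighted sum of these directions. They remain independent given the transcript, so the protocol has to learn them separately.

**Lemma 5 (Cost of a hard mixture).** There is an absolute constant $c_0\in(0,1]$ with the following property. Let $\mathcal B_1,\dots,\mathcal B_m$ be disjoint sets of groups, with $1\le m\le c_0d$, such that no client holds two groups of their union. Suppose that some $\pi\in\mathcal A$ satisfies $\pi(\mathcal B_h)=a_h^2$, where $\sum_ha_h^2=1$ and every $a_h\ge20\alpha$. Then $N=N^*(\mathcal A)$ satisfies

$$
\frac1{40}\le\frac{20\alpha N}{\sqrt d}\max_{h}\max_{i\in\mathcal B_h}a_h\epsilon_{g(i)}+2pN\delta .
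$$

*Proof.* See Appendix A.7. ∎

Taking the weights $a_h$ inversely proportional to the budgets gives the main lower bound.

**Theorem 3 (Optimality).** If $\delta\le1/(p\Gamma)$, then $N^*(\Delta_p)=\Omega(\Gamma)$. Hence there are absolute constants $c,C>0$ such that

$$
c\,\Gamma\le N^*(\Delta_p)\le C\,\Gamma\,\log^6(p/\alpha)\sqrt{\log(1/\delta)} .
$$

*Proof.* See Appendix A.8. ∎

Two consequences hold under the same assumption on $\delta$. The first covers the average risk, conditional value at risk over groups, and divergence balls around the uniform mixture.

**Corollary 1 (Smaller ambiguity sets).** Let $p=G$, let all budgets equal $\epsilon$, and let $d\ge G^2/(c_0\alpha^2)$. For every $\mathcal A$ containing the uniform vector,

$$
N^*(\mathcal A)=\widetilde\Theta\Big(\frac{\sqrt{d\min\{G,\alpha^{-2}\}}}{\alpha\epsilon}\Big).
$$

*Proof.* Here $\Gamma=\Theta(\sqrt{dk}/(\alpha\epsilon))$, so Theorem 2 gives the upper bound.

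For the lower bound, split the groups into $m=\min\{G,\lfloor1/(800\alpha^2)\rfloor\}$ blocks whose sizes differ by at most one. Then $m=\Theta(k)$ and $m\le c_0d$. For uniform $\pi$, we have $400\alpha^2\le1/(2m)\le a_h^2\le2/m$. Lemma 5 now gives $1/40\le O(N/\Gamma)$. ∎

**Corollary 2 (Fixed quotas).** Suppose that every $(\mathcal W,\ell)$ admits a private and accurate worst-group protocol that reads at most $N_i$ records from each group $i$. Then

$$
\sum_iN_i=\Omega\Big(\frac{\sqrt d}\alpha\sum_i\frac1{\epsilon_{g(i)}}\Big).
$$

*Proof.* Given a problem with one group, add a dummy record with zero loss. Give the original distribution to group $i$, and give only the dummy record to all other groups. The worst-group risk is then $F_i$. This yields a private and accurate protocol for one group using $N_i$ records. Theorem 3 with $p=G=1$ gives $N_i=\Omega(\sqrt d/(\alpha\epsilon_{g(i)}))$. ∎

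Adaptive collection thus replaces an $\ell_1$ norm of the inverse budgets by a truncated $\ell_2$ norm.

## 8 Conclusion

We have characterized the sample complexity of private worst-group convex learning without a trusted server, up to logarithmic factors. The result holds for any assignment of groups to clients and any budgets in $(0,1]$. Every group contributes a dimension-free monitoring cost, while the dimension term is determined by the $\lceil\alpha^{-2}\rceil$ most demanding clients.

We have not optimized the logarithmic factors, the constants or the number of rounds. The case $\delta=0$ is not covered. For ambiguity sets smaller than the simplex, our upper bound need not be tight outside the regime of Corollary 1.

## Appendix A Proofs

When a stage is fixed, we drop the index $j$ from $w_j^\circ$, $V_j$, $q_j$ and $R_j$.

### A.1 Proof of Proposition 2

The function $\sum_i\pi_iF_i(w)+q(w)$ is continuous, convex in $w\in\mathcal W_j$ and affine in $\pi\in\mathcal A$. Both sets are compact and convex, so it has a saddle point. The first component of a saddle point minimizes $F+q$, and hence equals $w^\circ$. Let $\pi$ be the second component. Then $\sum_i\pi_iF_i(w^\circ)+q(w^\circ)=V$.

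Since $w^\circ$ minimizes $\sum_i\pi_iF_i+q$ over $\mathcal W_j$, there are $\bar\chi_i\in\partial F_i(w^\circ)$ such that

$$
\Big\langle\sum_i\pi_i\bar\chi_i+\nabla q(w^\circ),\,w-w^\circ\Big\rangle\ge0\qquad(w\in\mathcal W_j).
\tag{7}
$$

For an integrable family of real-valued convex functions on $\mathbb R^d$, every subgradient of the expectation is the expectation of a measurable selection of subgradients (Bertsekas, 1973). We may therefore choose $\chi_i(z)\in\partial\ell(w^\circ,z)$ with $\mathbb E_{P_i}\chi_i=\bar\chi_i$.

Average the subgradient inequality over $S_i$. By (4) and $\|w-w^\circ\|\le1$,

$$
\widehat F_i(w)\ge F_i(w^\circ)+\langle\bar\chi_i,w-w^\circ\rangle-2\omega .
$$

Take the $\pi$-average of these inequalities and add the identity

$$
q(w)=q(w^\circ)+\langle\nabla q(w^\circ),w-w^\circ\rangle+\beta R^{-2}\|w-w^\circ\|^2 .
$$

The linear terms sum to a nonnegative number by (7), which proves the claim. ∎

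### A.2 Proof of Theorem 1

We use the moment calculation of Abadi et al. (2016) and Bun and Steinke (2016), with adaptively determined increments as in Feldman and Zrnic (2021).

Fix a client $g$, a strategy of the other parties, and their coins. Let $Z,Z'$ differ in one record of group $i$. Given the earlier messages, the $r$th message of client $g$ is Gaussian under both inputs, with the same covariance $\sigma_r^2I$. Let $\rho_r$ be the squared distance between the two means, divided by $2\sigma_r^2$.

Along any sequence of messages, the changed record is unread, or belongs to one polled batch, or belongs to the pool of one stage. By Lemma 1, in the second case

$$
\sum_r\rho_r\le\frac d2\Big(\frac2{b_i}\Big)^2\le\frac{\epsilon_g^2}{2D^2},
$$

and in the third case

$$
\sum_r\rho_r\le\frac T{2n_i^2}+\frac{Td\,\epsilon_g^2\Psi^2}2\Big(\frac2{N_0}\Big)^2\le\frac{\epsilon_g^2}{D^2}.
$$

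Thus $\sum_r\rho_r\le\rho:=\epsilon_g^2/D^2$ always.

Let $X$ be the log-likelihood ratio of the client's messages under $Z$ and $Z'$. Under $Z$, its $r$th increment has conditional law $\mathcal N(\rho_r,2\rho_r)$. For $\tau>0$ it follows that

$$
\mathbb E\exp\Big(\tau X-\tau(\tau+1)\sum_r\rho_r\Big)=1,
\qquad\text{so}\qquad
\mathbb Ee^{\tau X}\le e^{\tau(\tau+1)\rho}.
$$

Markov's inequality with $\tau=\sqrt{\ln(1/\delta)/\rho}$ gives

$$
\Pr\big[X>\rho+2\sqrt{\rho\ln(1/\delta)}\big]\le\delta .
$$

The threshold is at most $\epsilon_g^2/9+2\epsilon_g/3\le\epsilon_g$. Splitting any event according to whether $X\le\epsilon_g$, and then averaging over the fixed coins, gives Definition 1. ∎

### A.3 Proof of Lemma 2

In both cases of step 5,

$$
c_i^{s+1}\big(1+(u_i^{s+1})^2\big)\le c_i^s\big(1+(u_i^+)^2\big).
$$

Since $(u_i^+)^2\le(u_i^s+\kappa\widetilde v_i^s)^2$, the right side is at most

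$$
c_i^s\big(1+(u_i^s)^2\big)+2\kappa\lambda_i^s\widetilde v_i^s+4\kappa^2Lc_i^s .
$$

Sum over $i$ and $s\le t$. Using $C^1=1$, $u^1=0$, $C^s\le B$ and $4\kappa^2LT=1/625$, we obtain (5).

Next, $u_i^+\le1+2\kappa\sqrt L\le2$. Hence, in both cases of step 5,

$$
u_i^{s+1}+2\log_2(pc_i^{s+1})\ge u_i^++2\log_2(pc_i^s)\ge u_i^s+2\log_2(pc_i^s)+\kappa\widetilde v_i^s .
$$

The potential $u_i+2\log_2(pc_i)$ starts at $0$. After round $t$ it is at most $2+2\log_2(pc_i^t)\le2\log_2(2pB)$. Finally, $2pB=20pL\le2^L$, which gives (6). ∎

### A.4 Auxiliary Lemmas

Fix a stage and condition on everything before it. The unread parts of the streams are again independent and i.i.d. The objects $w^\circ$, $\pi$ and $\chi_i$ of Proposition 2 are now fixed. Put

$$
\omega=2\sqrt{L/T},\qquad\text{so that}\qquad \omega T=2H .
$$

All statements below concern executed rounds.

The pool of a lenient group is seen only through noisy values. That noise limits overfitting is a basic principle of adaptive data analysis (Dwork et al., 2015a; Russo and Zou, 2016). We prove the form that we need.

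**Lemma 6.** Let $i$ be lenient, and put $e^t=\widehat F_i^t(w^t)-F_i(w^t)$. Then $\Pr[\exists t:|e^t|>\omega]\le\sqrt{2T}\,e^{-2L}$.

*Proof.* Let $\mathbb Q$ be the law of the modified process in which $\widetilde v_i^t$ is computed with $F_i(w^t)$ in place of $\widehat F_i^t(w^t)$. Let $\tau$ be the first round with $|e^t|>\omega$, and let $\tau=\infty$ if there is none.

Under $\mathbb Q$, the iterates are independent of the pool $S_i$, which has fixed size $n_i\ge T$. Hoeffding's inequality gives

$$
\mathbb Q(\tau\le T)\le2Te^{-2T\omega^2}.
$$

The event $\{\tau=t\}$ is determined by the records and the messages of rounds before $t$. Given all records, the two processes differ only in the conditional means of the messages $\widetilde v_i^s$. Therefore $\Pr[\tau\le T]=\mathbb E_{\mathbb Q}[\Lambda\,\mathbf 1\{\tau\le T\}]$, where

$$
\Lambda=\exp\Big(\sum_{s<\tau}\big(e^s\zeta_i^s-(e^s)^2/2\big)\Big).
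$$

Under $\mathbb Q$, the variable $\exp\big(\sum_{s<\tau}(2e^s\zeta_i^s-2(e^s)^2)\big)$ has mean one. As $|e^s|\le\omega$ for $s<\tau$, this gives $\mathbb E_{\mathbb Q}\Lambda^2\le e^{T\omega^2}$. By Cauchy–Schwarz,

$$
\Pr[\tau\le T]\le\sqrt{2T}\,e^{-T\omega^2/2}=\sqrt{2T}\,e^{-2L}. \qquad∎
$$

Write $\nabla F_i(w)=\mathbb E_{P_i}\nabla\ell(w,z)$, which is a subgradient of $F_i$. Given the past and the current pools, the mean of $M^s$ is

$$
\overline M^s=\sum_{i\text{ strict}}\lambda_i^s\nabla\widehat F_i^s(w^s)+\sum_{i\text{ lenient}}\lambda_i^s\nabla F_i(w^s)+\|\lambda^s\|_1\nabla q(w^s).
$$

**Lemma 7.** With probability at least $1-\gamma/J$, the following hold in every round $t$ of the stage.

(a) The pools satisfy (4).

(b) $|\widehat F_i^t(w^t)-F_i(w^t)|\le\omega$ for all lenient $i$.

(c) $|\widetilde v_i^t|\le2\sqrt L$ for all $i$, and $\|M^t\|\le5B\sqrt L$.

(d) The accumulated noise satisfies

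$$
\sum_{s\le t}\langle\lambda^s,\zeta^s\rangle\le2BH,\qquad
\sum_{s\le t}\langle\pi,\zeta^s\rangle\ge-2H,\qquad
\sum_{s\le t}\langle\overline M^s-M^s,w^s-w^\circ\rangle\le3BH .
$$

*Proof.* (a) Each pool is a prefix of the stream that was unread at the start of the stage. Its size lies in a deterministic list of at most $\log_2(2pB)\le L$ values, each at least $T$. Fix one such size $n$.

By Hoeffding's inequality, the first condition in (4) fails with probability at most $2e^{-8L}\le e^{-L}$. The norm in the second condition has mean at most $n^{-1/2}$ and bounded differences $2/n$. By McDiarmid's inequality, it exceeds $(1+\sqrt{2L})/\sqrt n\le\omega$ with probability at most $e^{-L}$. So (a) fails with probability at most $2pLe^{-L}$.

(b) By Lemma 6, this fails with probability at most $pTe^{-L}$.

(c) Both $\xi_0^t$ and $\sum_{g=1}^k\xi_g^t$ have law $\mathcal N(0,I/d)$. By Gaussian concentration, outside an event of probability $(2p+2)Te^{-L}$, all these vectors have norm at most $1+\sqrt{2L}\le2\sqrt L$, and all $|\zeta_i^t|\le\sqrt{2L}$. Since $|v_i^t|\le2$ and $L\ge16$, we get $|\widetilde v_i^t|\le2\sqrt L$. Moreover,

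$$
\|M^t\|\le(B+2\sqrt L)+B(1+2\sqrt L)+B\le5B\sqrt L .
$$

(d) A martingale with conditionally sub-Gaussian increments of variance proxy $\sigma^2$ exceeds $\sigma\sqrt{2LT}$ at some time $t\le T$ with probability at most $e^{-L}$. The first two sums have proxies $B^2$ and $1$.

An increment of the third sum has two parts. One is a centered variable confined to an interval of length $2B$, which comes from the poll and its batch. Given the poll and the batch, the other is a centered Gaussian of variance at most $(1+B^2)/d\le2B^2$. The proxy is therefore $3B^2$. So (d) fails with probability at most $3e^{-L}$.

The failure probabilities sum to at most $10pTe^{-L}\le\gamma/J$. ∎

### A.5 Proof of Lemma 3

Work on the event of Lemma 7, and let $t$ be an executed round. Define

$$
Q^t=\frac\beta{R^2}\sum_{s\le t}\|w^s-w^\circ\|^2,\qquad
A^t=\sum_{s\le t}\big(V-\varphi(y^s)\big),\qquad
y_i^\circ=F_i(w^\circ)+q(w^\circ).
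$$

Note that $y^\circ\in[0,2]^p$ and $\varphi(y^\circ)=V$.

**Bounding the weighted violation.** Projection is nonexpansive, so

$$
\|w^{s+1}-w^\circ\|^2\le\|w^s-w^\circ\|^2-2\eta\langle M^s,w^s-w^\circ\rangle+\eta^2\|M^s\|^2 .
$$

Summing and using (c),

$$
\sum_{s\le t}\langle M^s,w^s-w^\circ\rangle\le\frac1{2\eta}+\frac{25}2\eta B^2LT=5BH .
\tag{8}
$$

For a strict group, convexity and (a) give

$$
\langle\nabla\widehat F_i^s(w^s)+\nabla q(w^s),w^s-w^\circ\rangle
\ge\widehat F_i^s(w^s)+q(w^s)-y_i^\circ-\omega
=v_i^s+y_i^s-y_i^\circ-\omega .
$$

For a lenient group, convexity and (b) give the same bound with $\nabla F_i$ in place of $\nabla\widehat F_i^s$. The choice of $y^s$ in step 1 implies $\langle\lambda^s,y^s-y^\circ\rangle\ge\varphi(y^s)-V$. Multiplying by $\lambda_i^s$ and summing over $i$ therefore yields

$$
\langle\overline M^s,w^s-w^\circ\rangle\ge\langle\lambda^s,v^s\rangle+\varphi(y^s)-V-B\omega .
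$$

Sum over $s\le t$, and use (8), (d) and $\omega T=2H$:

$$
\sum_{s\le t}\langle\lambda^s,\widetilde v^s\rangle\le A^t+(5+3+2+2)BH=A^t+12BH .
\tag{9}
$$

**Bounding $A^t$.** Proposition 2, (a) and $\langle\pi,y^s\rangle\le\varphi(y^s)$ give

$$
\langle\pi,v^s\rangle\ge V-\varphi(y^s)+\beta R^{-2}\|w^s-w^\circ\|^2-2\omega .
$$

Summing and using (d), we get $\sum_{s\le t}\langle\pi,\widetilde v^s\rangle\ge A^t+Q^t-6H$. By (6), the left side is at most $2L/\kappa$. Hence

$$
A^t\le2L/\kappa+6H-Q^t .
\tag{10}
$$

**Combining the bounds.** Insert (9) and (10) into (5), and recall that $2\kappa H=1/25$ and $B=10L$:

$$
C^{t+1}+2\kappa Q^t\le1+4L+\frac{12B+6}{25}+\frac B{625}\le2+9L\le B .
$$

Thus no executed round causes an abort, and all $T$ rounds are executed. Taking $t=T$ gives $Q^T\le B/(2\kappa)=250LH$. By Jensen's inequality and the choice of $T$,

$$
\frac\beta{R^2}\|x_{j+1}-w^\circ\|^2\le\frac{Q^T}T\le\frac{250L^{3/2}}{\sqrt T}\le\frac\beta4 . \qquad∎
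$$

### A.6 Proof of Lemma 4

Identify $\mathcal W$ with the segment $[0,1]$ on the first axis. Records are signs, and

$$
\ell(w,z)=\tfrac12+3\alpha w+\tfrac z8(2-w).
$$

Fix a private and accurate protocol using $N$ records. Let $K_i$ be the number of records that it reads from group $i$.

In the *null* instance all signs are unbiased. Then $F(w)=\frac12+3\alpha w$, and accuracy requires $\widehat w\le1/3$.

In the *$i$th alternative*, the signs of group $i$ have mean $\nu=48\alpha$, and the other groups are unchanged. Then $F(w)=F_i(w)=\frac12+12\alpha-3\alpha w$, and accuracy requires $\widehat w\ge2/3$.

So the event $E=\{\widehat w\le1/2\}$ has probability at least $0.9$ under the null and at most $0.1$ under each alternative.

Fix $i$ and let $n=\lfloor10\,\mathbb E_{\rm null}K_i\rfloor$. By Markov's inequality, $\Pr_{\rm null}[K_i\le n]\ge0.9$. Consider hybrid streams that follow the $i$th alternative, except that the first $n$ records of group $i$ are unbiased. The hybrid run can be coupled to coincide with the null run whenever the latter has $K_i\le n$. Thus $E$ has probability at least $0.8$ under the hybrid.

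The hybrid and the alternative differ only in the law of $n$ records, yet their probabilities of $E$ differ by at least $0.7$. We bound this difference in two ways.

- The Kullback–Leibler divergence per record is at most $\nu^2$. Pinsker's inequality gives $0.7\le\sqrt{n\nu^2/2}$.
- As in Acharya et al. (2018), couple the two laws so that each of the $n$ records differs with probability $\nu/2$. Changing one record changes the probability of $E$ by at most $e^{\epsilon_{g(i)}}-1+\delta\le3\epsilon_{g(i)}$. Hence $0.7\le\frac32n\nu\epsilon_{g(i)}$.

It follows that

$$
\mathbb E_{\rm null}K_i\ge\frac n{10}=\Omega\Big(\frac1{\alpha^2}+\frac1{\alpha\epsilon_{g(i)}}\Big).
$$

The null instance does not depend on $i$, so we may sum over $i$ and use $\sum_iK_i\le N$. ∎

### A.7 Proof of Lemma 5

The proof adapts the fingerprinting method (Bun et al., 2014; Dwork et al., 2015b) to several clients whose sample sizes are adaptive and hidden.

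**The instance.** Let $\mathcal W$ be the ball of radius $1/2$ around the origin. Set

$$
\ell(w,z)=\tfrac12-\langle w,z\rangle/\sqrt d\quad\text{for }z\in\{\pm1\}^d,\qquad \ell(w,\bot)=0 .
$$

Draw $\vartheta_1,\dots,\vartheta_m$ independently and uniformly from $[-1,1]^d$, and put $r_h=20\alpha/a_h\le1$. Records of a group in $\mathcal B_h$ have independent coordinates and mean $r_h\vartheta_h$. All other groups produce only $\bot$.

Let $\Theta$ be the $d\times m$ matrix with columns $\vartheta_h/\sqrt d$. Then $F_i(w)=\frac12-r_h(\Theta^\top w)_h$ for $i\in\mathcal B_h$. Fix a private and accurate protocol using $N$ records, and let $\mu_h=\mathbb E[\vartheta_h\mid\Pi]\in[-1,1]^d$.

We use the rectangle property of communication protocols: parties whose inputs and coins are independent remain independent given the transcript. It follows by induction, because each message is a function of the earlier messages and of one party's input and coins.

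**Step 1: accuracy forces large posterior means.** Consider a $d\times m$ matrix with independent, centered, isotropic rows of bounded sub-Gaussian norm. Its least singular value is at least $\sqrt d-O(\sqrt m+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.6.1). Apply this to $\sqrt{3d}\,\Theta$ with $t=3$. If $c_0$ is small enough, the least singular value of $\Theta$ is at least $1/2$ with probability at least $0.99$.

On that event, the least-norm solution of $\Theta^\top w=a/4$ lies in $\mathcal W$, and every group has risk at most $\frac12-5\alpha$ there.

Put $Y=\langle\Theta a,\widehat w\rangle$. Since $\pi\in\mathcal A$,

$$
F(\widehat w)\ge\sum_i\pi_iF_i(\widehat w)=\tfrac12-20\alpha Y .
$$

Accuracy therefore gives $Y\ge1/5$ with probability at least $0.89$. Also $\mathbb EY^2\le\frac14\mathbb E\|\Theta a\|^2=1/12$. By Cauchy–Schwarz,

$$
\mathbb EY\ge0.89/5-\sqrt{0.11/12}\ge0.08 .
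$$

Regard the clients of each block as one party. By the rectangle property, the vectors $\vartheta_h$ are independent given $\Pi$. For $h\ne h'$ this gives $\mathbb E\langle\mu_h,\mu_{h'}\rangle=\mathbb E\langle\vartheta_h,\vartheta_{h'}\rangle=0$. Since $\widehat w$ is a function of $\Pi$,

$$
\mathbb EY=\frac1{\sqrt d}\,\mathbb E\Big\langle\sum_ha_h\mu_h,\widehat w\Big\rangle\le\frac12\Big(\frac1d\sum_ha_h^2\,\mathbb E\|\mu_h\|^2\Big)^{1/2}.
$$

Consequently,

$$
\frac1d\sum_ha_h^2\,\mathbb E\|\mu_h\|^2\ge0.16^2\ge\frac1{40}.
\tag{11}
$$

**Step 2: the transcript bounds the sample sizes.** For a group $i$ in some block, let $K_i$ be the number of its records that are read. Let $\overline K_i$ be the largest value that $K_i$ takes with positive conditional probability given $(\Pi,\vartheta)$. Then $\overline K_i$ is a function of $(\Pi,\vartheta)$, and $K_i\le\overline K_i$ almost surely.

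These groups belong to distinct clients. By the rectangle property, applied conditionally on $\vartheta$, the counts $K_i$ are independent given $(\Pi,\vartheta)$. They therefore attain their maxima simultaneously with positive conditional probability. Hence

$$
\sum_h\sum_{i\in\mathcal B_h}\overline K_i\le N\quad\text{almost surely.}
\tag{12}
$$

**Step 3: a fingerprinting identity.** For $x$ uniform on $[-1,1]$ and a polynomial $f$, integration by parts gives

$$
\mathbb E[xf(x)]=\tfrac12\mathbb E[(1-x^2)f'(x)].
$$

For a sign $z$ with mean $rx$, the derivative in $x$ of the log-probability of $z$ is $r(z-rx)/(1-r^2x^2)$.

The transcript depends on at most the first $N$ records of each stream, so $\mathbb E[\mu_h\mid\vartheta]$ is a polynomial in $\vartheta$. Applying the two facts above to each coordinate $l$ of $\vartheta_h$ gives

$$
\mathbb E\|\mu_h\|^2=\mathbb E\langle\mu_h,\vartheta_h\rangle=\frac{r_h}2\sum_{i\in\mathcal B_h}\sum_{s=1}^N\mathbb E\langle\mu_h,\psi_{i,s}\rangle,
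\tag{13}
$$

where

$$
(\psi_{i,s})_l=\frac{1-\vartheta_{h,l}^2}{1-r_h^2\vartheta_{h,l}^2}\,\big((z_{i,s})_l-r_h\vartheta_{h,l}\big).
$$

Given $\vartheta$, the coordinates of $\psi_{i,s}$ are independent and centered. Each is bounded by $2$ in absolute value and has variance at most $1$.

**Step 4: privacy bounds each term.** Fix $i\in\mathcal B_h$ and $s\le N$. Write $\psi=\psi_{i,s}$ and $\epsilon=\epsilon_{g(i)}$.

The vector $\mu_h\mathbf 1\{\overline K_i<s\}$ almost surely equals $\mu_h\mathbf 1\{\overline K_i<s,\ K_i<s\}$. The latter does not depend on $z_{i,s}$, because it vanishes whenever that record is read. Its inner product with $\psi$ therefore has mean zero. Hence

$$
\mathbb E\langle\mu_h,\psi\rangle=\mathbb EX,\qquad X=\langle U,\psi\rangle,\qquad U=\mu_h\mathbf 1\{\overline K_i\ge s\}.
$$

Let $U'$ be the value of $U$ when the protocol is run with $z_{i,s}$ replaced by a conditionally independent copy, and let $X'=\langle U',\psi\rangle$. Given $\vartheta$, the vector $U'$ is independent of $\psi$ and has the law of $U$. So

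$$
\mathbb EX'=0,\qquad \mathbb E|X'|\le\mathbb E\|U'\|\le\sqrt d\,\Pr[\overline K_i\ge s].
$$

Now condition on $\vartheta$, all records and the copy. Then $X$ and $X'$ are the same function of the transcript, evaluated on neighboring inputs, and this function is bounded by $2d$. Integrating Definition 1 over the level sets of its positive and negative parts, and then averaging, gives

$$
\mathbb EX_+\le e^\epsilon\,\mathbb EX'_++2d\delta,\qquad
\mathbb EX_-\ge e^{-\epsilon}\,\mathbb EX'_--2d\delta .
$$

Since $\epsilon\le1$, subtracting yields

$$
\mathbb EX\le\mathbb EX'+2\epsilon\,\mathbb E|X'|+4d\delta\le2\epsilon\sqrt d\,\Pr[\overline K_i\ge s]+4d\delta .
$$

Substituting into (13),

$$
\frac1d\,\mathbb E\|\mu_h\|^2\le\frac{r_h}{\sqrt d}\sum_{i\in\mathcal B_h}\epsilon_{g(i)}\,\mathbb E\overline K_i+2pN\delta .
$$

Multiply by $a_h^2$ and sum over $h$. As $a_h^2r_h=20\alpha a_h$, inequalities (11) and (12) give the lemma. ∎

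### A.8 Proof of Theorem 3

Write $N=N^*(\Delta_p)$ and $\Sigma=\sum_i1/\epsilon_{g(i)}$. Since $\delta\le1/\Gamma\le\epsilon_1$, Lemma 4 gives

$$
N=\Omega(p/\alpha^2+\Sigma/\alpha).
\tag{14}
$$

Let

$$
k'=\min\Big\{G,\ \lfloor c_0d\rfloor,\ \Big\lfloor\frac1{800\alpha^2}\Big\rfloor\Big\},\qquad
\Phi^2=\sum_{g\le k'}\epsilon_g^{-2}.
$$

Then $k'\le k$, so $\Phi\le\Psi$. We claim that

$$
N=\Omega(\sqrt d\,\Phi/\alpha).
\tag{15}
$$

This is trivial if $k'=0$. Otherwise, keep the clients $g\le k'$ with $1/\epsilon_g\ge20\alpha\Phi$. The discarded clients contribute at most $400\alpha^2k'\Phi^2\le\Phi^2/2$ to $\Phi^2$. So the contribution $\Phi_*^2$ of the kept clients lies in $[\Phi^2/2,\Phi^2]$.

For each kept client $g$, form a block consisting of one of its groups, and put $a_g=1/(\epsilon_g\Phi_*)$. Then $\sum_ga_g^2=1$, $a_g\ge20\alpha$ and $a_g\epsilon_g=1/\Phi_*$. Lemma 5 gives

$$
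\frac1{40}\le\frac{20\sqrt2\,\alpha N}{\sqrt d\,\Phi}+\frac{2N}\Gamma\le\frac{31\,\alpha N}{\sqrt d\,\Phi},
$$

where we used $\Gamma\ge\sqrt d\,\Phi/\alpha$. This proves (15).

It remains to compare $\Phi$ with $\Psi$. There are three cases.

- If $k'=G$, then $\Psi=\Phi$.
- If $k'=\lfloor1/(800\alpha^2)\rfloor$, then $k\le900k'$ because $\alpha\le1/100$. The numbers $\epsilon_g^{-2}$ are nonincreasing, so $\Psi^2\le(k/k')\Phi^2\le900\Phi^2$.
- If $k'=\lfloor c_0d\rfloor$, we use $\sum_g1/\epsilon_g\le\Sigma$, which holds because every client has a group. Each $g>k'$ then satisfies $1/\epsilon_g\le\Sigma/(k'+1)\le\Sigma/(c_0d)$. Hence $\Psi^2\le\Phi^2+\Sigma^2/(c_0d)$.

In all three cases, $\sqrt d\,\Psi=O(\sqrt d\,\Phi+\Sigma)$. Together with (14) and (15), this gives $N=\Omega(\Gamma)$. The upper bound follows from Theorems 1 and 2 with $\gamma=1/10$. ∎
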